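\documentclass[oneside,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathcal L}
\newcommand{\TT}{\mathcal T}
\newcommand{\ld}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\tot}{\tfrac12}

\begin{document}

\begin{center}
{\huge\sc The Value of Information\\[0.5ex] under Risk Constraints}

\bigskip
Claude. Autonomous unpublished manuscript
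\end{center}

\bigskip

\begin{quote}
{\bf Abstract:} In the It\^o-market model of Pirvu and \v Zitkovi\'c, risk limits are computed from the drift seen in the investor's filtration. Better information therefore changes the set of allowed portfolios and may do harm. We determine when it cannot. Consider smooth utilities whose relative risk aversion is bounded above and away from zero, and distortion risk measures that charge a positive amount for a centered Gaussian loss. Among these, only the logarithm paired with value-at-risk (VaR) makes information harmless for all bounded markets, interest rates and relative limits. No regular law-invariant coherent risk measure does so. In ergodic markets, for both relative and absolute limits, we bound the gain in growth under VaR above and below by optimal multiples of the unconstrained gain. Under tail value-at-risk we find the exact level of the limit below which information can lower the growth rate, and the largest fraction of the excess growth rate that it can destroy.
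\end{quote}

\medskip
{\bf 2020 AMS Classification:} 91G10, 91G70, 60H30, 94A17.

\section{Introduction}

Pirvu and \v Zitkovi\'c \cite{PZ} maximize the long-term growth rate of wealth under limits on the value-at-risk (VaR) or tail value-at-risk (TVaR) of a projected loss. The risk is recomputed at each instant from the current market coefficients. One of these coefficients, the drift, depends on the filtration. An investor who learns more about the same stocks sees a different drift, and so is allowed a different set of portfolios. Good news relaxes her constraint and bad news tightens it. She may be unable to copy a less informed colleague, so the usual reason why information cannot hurt is missing. We ask: \emph{for which objectives and which risk measures is the better informed investor always at least as well off?}

\subsection*{Existing research}
Kelly \cite{Kel} identified the gain in growth due to a signal with mutual information in a horse race. Barron and Cover \cite{BC} proved that mutual information bounds this gain in general i.i.d.\ markets, and Permuter, Kim and Weissman \cite{PKW} extended the bound to causal signals. In continuous time, the additional logarithmic utility of an insider is related to entropy by Amendinger, Imkeller and Schweizer \cite{AIS} and, for general filtrations, by Ankirchner, Dereich and Imkeller \cite{ADI}. In these works the informed investor is free to ignore her signal.

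The dynamic limits used here are due to Cuoco, He and Isaenko \cite{CHI}. Moreno-Bromberg, Pirvu and R\'eveillac \cite{MPR} treat them for power utilities with random coefficients. Armstrong, Brigo and Tse \cite{ABT} find the Sharpe ratio above which related limits cease to restrain a trader with limited liability. Closest to our setting, Putsch\"ogl and Sass \cite{PS} compute optimal policies under dynamic risk constraints when the drift has to be filtered. We know of no general comparison between filtrations under such constraints.

It has been known since Blau \cite{Bla} that information can have negative value under chance constraints; see also Nau \cite{Nau}. A VaR limit is a chance constraint, so one might expect it to be the worst offender. Finally, VaR has been characterized by properties that do not involve investment, such as ordinal covariance (Chambers \cite{Cha}) and, together with the mean, elicitability (Kou and Peng \cite{KP}).

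\subsection*{Our contributions}
We show that the combination of logarithmic growth and VaR studied in \cite{PZ} is exceptional. Within the classes of utilities and distortion risk measures defined in Section 2, it is the only one for which information is never harmful. Every regular coherent risk measure fails this test, with every utility in the class.

We then quantify the effect on the growth rate in ergodic markets. Under VaR, the gain from information lies between $\kappa^2$ and $1/\kappa$ times the unconstrained gain, where $\kappa\in(0,1]$ is explicit and depends only on the limit and the interest rate. Under TVaR, the gain can be negative exactly when the limit is tighter than an explicit threshold. At the $5\%$ level the loss can approach, but not exceed, about $13.8\%$ of the excess growth rate. Such a loss requires a Sharpe ratio above about $2.06$ per measurement horizon. All these constants are optimal. For power utilities, in contrast, harm occurs near every Sharpe ratio at which a relative VaR or TVaR limit binds.

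The link between convexity and the value of information is Blackwell's \cite{Blk}, and the reduction to multiples of the Merton portfolio is from \cite{PZ}. What we add is the identification of the preferences and risk measures for which the comparison holds, and the sharp bounds.

\subsection*{Organization of the paper and some remarks on notation}
Section 2 sets up the model, Section 3 states the results and Section 4 proves them. Two technical proofs are in the Appendix. Throughout, $N$ is a standard normal variable and $\Phi$ is its distribution function. The unit of time is the risk-measurement horizon $\tau$. In other units, interest rates must be multiplied by $\tau$ and Sharpe ratios by $\sqrt\tau$ before they enter our formulas.

\section{Model Description and Problem Formulation}

\subsection{The financial market}
Let $\F=(\mathcal F_t)\subseteq\G=(\mathcal G_t)$ be filtrations satisfying the usual conditions. There is a bond with constant rate $r>0$, and there are $n$ stocks with $\F$-adapted prices
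\[
dP_i/P_i=(r+\mu_i)\,dt+\textstyle\sum_{j=1}^m\sigma_{ij}\,dW_j .
\]
Here $W$ is a $\G$-Brownian motion, $\mu$ and $\sigma$ are $\G$-adapted and c\`agl\`ad, and $\sigma$ has rank $n$. The matrix $\Sigma=(\sigma\sigma^T)^{1/2}$ is determined by the quadratic covariation of the prices. Hence it is $\F$-adapted, and so is the normalized excess return $R=\int\Sigma^{-1}(\mu\,dt+\sigma\,dW)$.

Put $\ld^\G=\Sigma^{-1}\mu$. We assume that $\{|\ld^\G_t|^2:t\ge0\}$ is uniformly integrable, and let $\ld^\F_t=\EE[\ld^\G_t\,|\,\mathcal F_t]$ be the optional projection. By L\'evy's characterization (the innovation theorem),
\[
dR_t=\ld^\HH_t\,dt+dB^\HH_t,\qquad \HH\in\{\F,\G\},
\]
where $B^\HH$ is an $n$-dimensional $\HH$-Brownian motion. The Sharpe ratio $|\ld^\HH|$ is the quantity $\|\zeta_M^T\sigma\|$ of \cite{PZ}, computed in $\HH$.

A \emph{market} consists of all these data, including $r$ and both filtrations. It is \emph{bounded} if $\ld^\G$ is bounded. It is \emph{ergodic} if the ergodic assumption of \cite{PZ} holds in both filtrations: for each continuous $\chi\ge0$ of at most quadratic growth, the limit
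\[
Z^\HH(\chi)=\lim_{T\to\infty}\frac1T\int_0^T\chi(|\ld^\HH_t|)\,dt
\]
exists and is finite a.s.

\subsection{Trading strategies and wealth}
We describe the portfolio proportions $\zeta$ through $p=\Sigma\zeta$, so that $|p|$ is the portfolio volatility. An \emph{$\HH$-policy} is an $\HH$-progressive process $p$ with locally square-integrable paths. Its wealth $X$ satisfies
\begin{equation}\label{wealth}
d\log X_t=\big(r+q(\ld^\HH_t,p_t)\big)\,dt+p_t\cdot dB^\HH_t,\qquad q(\ld,p)=\ld\cdot p-\tot|p|^2 .
\end{equation}

\subsection{Risk measures}
Let $\LL$ be the space of random variables with finite moments of all orders on an atomless probability space.

\begin{definition}\label{regular}
A map $\rho:\LL\to\R$ is a \emph{regular risk measure} if
\begin{enumerate}
\item it is law-invariant and nondecreasing;
\item $\rho(uL+v)=u\rho(L)+v$ for $u\ge0$ and $v\in\R$;
\item $\rho(L_j)\to\rho(L)$ whenever $L_j\to L$ a.s., $\sup_j|L_j|\in\LL$, and $L$ has a continuous quantile function;
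\item $b:=\rho(N)>0$.
\end{enumerate}
It is \emph{coherent} if it is also subadditive. It is a \emph{distortion} if $\rho(L)=\int F_L^{-1}\,d\nu$ for a probability measure $\nu$ on $(0,1)$, where $F_L^{-1}$ is the quantile function of $L$.
\end{definition}

A functional of the last form that is finite on $\LL$ satisfies (1)--(3) automatically. We write $\phi(Y)=-\rho(-Y)$.

\begin{lemma}\label{lemk}
Let $\rho$ be regular. There is a continuous nonincreasing function $k:[0,\infty)\to\R$ with $k(0)=b$ such that $\phi(e^{sN})=e^{-sk(s)}$. It is strictly decreasing if $\rho$ is coherent, or if $\rho$ is a distortion and $\nu$ is not a point mass.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

We set $\psi(s)=sk(s)+\tot s^2$. For $\alpha\in(0,\tot)$ put $z=-\Phi^{-1}(\alpha)>0$. VaR is the distortion with $\nu$ concentrated at $1-\alpha$, and TVaR is the distortion with $\nu$ uniform on $(1-\alpha,1)$. Direct computation gives
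\begin{align}
\text{VaR:}&\quad \psi(s)=zs+\tot s^2, & b&=z,\label{psivar}\\
\text{TVaR:}&\quad \psi(s)=\log\alpha-\log\Phi(-z-s), & b&=\Phi'(z)/\alpha.\label{psitvar}
\end{align}

\subsection{Portfolio constraints}
As in \cite{CHI,PZ}, the projected loss is obtained by freezing the proportions and the coefficients for one unit of time. At wealth $x$ it has the law of $L=x(1-e^{r+q(\ld,p)+|p|N})$. A \emph{relative} limit requires $\rho(L)\le ax$, with $a\in(0,1)$. An \emph{absolute} limit requires $\rho(L)\le a$, with $a>0$. Since $\rho(L)=x(1-e^{r+\ld\cdot p-\psi(|p|)})$, we call an $\HH$-policy \emph{admissible} if
\begin{equation}\label{constraint}
\psi(|p_t|)-\ld^\HH_t\cdot p_t\le r+h(X_t),\qquad dt\times d\PP\text{-a.e.}
\end{equation}
Here $h(x)=-\log(1-a)$ in the relative case and $h(x)=-\log[(1-a/x)^+]$ in the absolute case. Note that each investor's risk is measured with her own drift. The \emph{level} of the limit is
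\[
c=r+h(\infty)=\begin{cases}r-\log(1-a)&\text{(relative)},\\ r&\text{(absolute)}.\end{cases}
\]

\subsection{The optimization problems}
A \emph{utility} is a function $U\in C^2(0,\infty)$ with $U'>0$ and
\begin{equation}\label{rra}
\beta_1\le -xU''(x)/U'(x)\le\beta_2\qquad\text{for some }0<\beta_1\le\beta_2<\infty .
\end{equation}
Given a bounded market, a relative limit, an initial wealth $x$ and a horizon $T$, let $V(\HH)$ be the supremum of $\EE\,U(X_T)$ over bounded admissible $\HH$-policies. Under VaR and TVaR, boundedness already follows from \eqref{constraint}.

\begin{definition}
Information is \emph{harmless} for $(U,\rho)$ if $V(\G)\ge V(\F)$ for every bounded market (with any $r>0$), every $a\in(0,1)$ and all $x,T>0$.
\end{definition}

Now let the market be ergodic and let the limit be a VaR or TVaR limit, relative or absolute. As in \cite{PZ}, some admissible $\HH$-policy maximizes $\liminf_{t\to\infty}t^{-1}\log X_t$ almost surely; see Lemma \ref{values}. We denote the expectation of this maximum by $r+\Gamma(\HH)$, and call $\Gamma(\HH)$ the \emph{excess growth rate}. Without constraints, the gain from information would be (compare \cite[Proposition 1.4]{ADI})
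\[
I=\lim_{T\to\infty}\frac1{2T}\,\EE\int_0^T\big(|\ld^\G_t|^2-|\ld^\F_t|^2\big)\,dt
=\lim_{T\to\infty}\frac1{2T}\,\EE\int_0^T|\ld^\G_t-\ld^\F_t|^2\,dt .
\]

\section{Main results}

\begin{theorem}\label{main}
Let $U$ be a utility and $\rho$ a regular risk measure. Information is harmless for $(U,\rho)$ if and only if both of the following hold:
\begin{enumerate}
\item $U$ is a positive affine transformation of the logarithm;
\item $k\equiv b$ on $[0,2b]$, that is, $\rho$ agrees with VaR at $\alpha=\Phi(-b)$ on all projected losses of volatility at most $2b$.
\end{enumerate}
In that case $V(\F)$ and $V(\G)$ are the same as under that VaR. In particular, if $\rho$ is a distortion, information is harmless exactly when $U$ is logarithmic and $\rho$ is VaR. If $\rho$ is coherent, information is not harmless for any utility.
\end{theorem}

\begin{theorem}\label{growth}
Let $\alpha\in(0,\tot)$, and consider ergodic markets with a relative or an absolute limit of level $c$.
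\begin{enumerate}
\item {\bf VaR constraints.} With $\kappa=\min(1,\sqrt{2c}/z)$,
\begin{equation}\label{kelly}
\kappa^2I\le\Gamma(\G)-\Gamma(\F)\le\kappa^{-1}I .
\end{equation}
For each choice of $\alpha$, $r$ and $a$, neither constant can be improved.
\item {\bf TVaR constraints.} Let $s_*$ be the unique positive root of $\psi'(s)=\frac32s$, and put
\[
c_*=\psi(s_*)-s_*^2>0,\qquad \theta=b(b-z)=1-\operatorname{Var}(N\mid N>z).
\]
\begin{enumerate}
\item For given $r$ and $a$, the inequality $\Gamma(\G)\ge\Gamma(\F)$ holds in every market if and only if $c\ge c_*$.
\item We always have $\Gamma(\G)\ge\theta\,\Gamma(\F)$. With any constant larger than $\theta$, this fails in some market once $c$ is small enough.
\item If $|\ld^\G|\le b$, then $\Gamma(\G)\ge\Gamma(\F)$. With any bound larger than $b$, this fails in some market once $c$ is small enough.
\end{enumerate}
\end{enumerate}
All counterexamples can be chosen bounded, with one stock and deterministic optimal growth rates.
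\end{theorem}

For power utilities, neither a small level nor a large Sharpe ratio is needed.

\begin{proposition}\label{power}
Let $U(x)=x^{1-\beta}/(1-\beta)$ with $\beta>0$, $\beta\ne1$. Fix $r$ and a relative VaR or TVaR limit. Suppose that the limit excludes the Merton portfolio at the Sharpe ratio $\ell_0>0$, that is, $\psi(\ell_0/\beta)-\ell_0^2/\beta>c$. Then for every open interval $J\ni\ell_0$ there are a horizon and a bounded one-stock market, with $\ld^\G$ taking values in $J\cup\{0\}$, such that $V(\G)<V(\F)$.
\end{proposition}

\begin{remark}
Two separate mechanisms lie behind Theorem \ref{main}. With a non-logarithmic utility, the marginal value of growth today depends on tomorrow's opportunities. A signal can then tighten the constraint in just those states where growth is worth most. The logarithm is immune to this, and for it the only issue is whether the optimal growth rate is convex in the Sharpe ratio. For tight limits, convexity fails as soon as the charge $k(s)$ per unit of volatility decreases on $[0,2b]$.
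\end{remark}

\subsection{Some explicit examples}

\begin{example}
Take $\alpha=0.05$, a one-year measurement horizon and $r=0.02$. Numerical values are rounded.
\begin{enumerate}
\item {\bf VaR.} Under an absolute limit, the constants in \eqref{kelly} are $0.015$ and $8.2$. In the markets that show their optimality, $I$ is the mutual information rate between drift and prices, by Duncan's theorem \cite{Dun}. So the bound of \cite{BC} does not survive a VaR limit.
\item {\bf TVaR.} Here $b=2.06$, $\theta=0.862$ and $c_*=0.33$. Information can lower the growth rate under every absolute limit, and under every relative limit with $a\le0.25$.
\item {\bf Power utility.} Proposition \ref{power} applies to VaR with $a=0.1$, $\beta=2$ and $\ell_0=0.4$.
\end{enumerate}
\end{example}

Example \ref{wang} below gives a coherent risk measure under which information can destroy almost all of the excess growth.

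\section{Analysis}

\subsection{The growth function and the test markets}
For $c,\ell\ge0$, call $s\ge0$ \emph{feasible} at $\ell$ if $\psi(s)-\ell s\le c$, and define
\begin{equation}\label{gamma}
\gamma_c(\ell)=\max\{\ell s-\tot s^2:\ s\text{ is feasible at }\ell\}.
\end{equation}
Since $s=0$ is feasible, the maximum is attained in $[0,2\ell]$. The function $\gamma_c$ is nondecreasing, and $0\le\gamma_c(\ell)\le\tot\ell^2$.

\begin{lemma}\label{values}\
\begin{enumerate}
\item For $U=\log$ and any regular $\rho$, we have $V(\HH)=\log x+rT+\EE\int_0^T\gamma_c(|\ld^\HH_t|)\,dt$.
\item In an ergodic market with a VaR or TVaR limit, the a.s.\ optimal growth rate is $r+Z^\HH(\gamma_c)$, and $\Gamma(\HH)=\lim_{T\to\infty}T^{-1}\,\EE\int_0^T\gamma_c(|\ld^\HH_t|)\,dt$.
\end{enumerate}
\end{lemma}

For VaR and TVaR this is essentially \cite[Theorem 3.1]{PZ}. In the notation used there, $\gamma_c(\ell)=\ell^2(\delta(\ell)-\tot\delta(\ell)^2)$. The arXiv version of that paper omits the second term from the growth rate, so we give a proof in the Appendix.

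Suppose that $\chi$ is convex and nondecreasing on an interval that starts at $0$ and contains the values of $|\ld^\G|$. Then $\ld\mapsto\chi(|\ld|)$ is convex, and Jensen's inequality gives
\begin{equation}\label{jensen}
\EE\,\chi(|\ld^\G_t|)\ge\EE\,\chi(|\ld^\F_t|).
\end{equation}
The next lemma provides a converse.

\begin{lemma}\label{test}
Let $\xi\ge0$ take two values, and fix $r$. There are bounded ergodic one-stock markets, indexed by $\Delta>0$, in which the limits $Z^\HH$ are deterministic, each $\ld^\G_t$ has the law of $\xi$, and
\[
\lim_{\Delta\to0}\ \sup_t\big|\EE\,\chi(\ld^\F_t)-\chi(\EE\xi)\big|=0
\]
for each locally bounded Borel function $\chi$ that is continuous at $\EE\xi$.
\end{lemma}

\begin{proof}
Let $\xi_0,\xi_1,\dots$ be independent copies of $\xi$, independent of $W$. Put $\sigma=1$ and $\mu_t=\xi_j$ on $(j\Delta,(j+1)\Delta]$, with $\mu_0=\xi_0$. Let $\F$ be generated by the price, and let $\G$ also reveal $\xi_j$ at time $j\Delta$. On the $j$-th block, Bayes' formula gives
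\[
\ld^\F_t=\Pi(t-j\Delta,\,R_t-R_{j\Delta}),\qquad
\Pi(u,y)=\frac{\EE[\xi e^{\xi y-\xi^2u/2}]}{\EE[e^{\xi y-\xi^2u/2}]} .
\]
The blocks are i.i.d., so the strong law gives ergodicity with deterministic limits. The function $\Pi$ is bounded and continuous, and $\Pi(0,0)=\EE\xi$. Hence $\ld^\F_t\to\EE\xi$ in probability as $\Delta\to0$, uniformly in $t$.
\end{proof}

Under VaR or TVaR, these markets therefore satisfy
\begin{equation}\label{limits}
\Gamma(\G)=\EE\gamma_c(\xi),\qquad\Gamma(\F)\to\gamma_c(\EE\xi),\qquad I\to\tot\operatorname{Var}\xi\qquad(\Delta\to0).
\end{equation}

\subsection{The VaR constraint}
For both VaR and TVaR, $\psi$ is smooth and convex, grows quadratically and vanishes at $0$. For $c>0$ the feasible set is thus an interval $[0,S(\ell)]$, where $S=S(\ell)$ is the positive root of $\psi(S)-\ell S=c$. At this root $\psi'(S)>\ell$, so $S$ is smooth and $S'=S/(\psi'(S)-\ell)>0$. Moreover,
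\[
\gamma_c(\ell)=\tot\ell^2-\tot\big((\ell-S(\ell))^+\big)^2 .
\]
Hence $\gamma_c'$ is locally Lipschitz, $\gamma_c'(0)=0$, and $\gamma_c''=1$ a.e.\ on $\{S\ge\ell\}$.

\begin{proof}[Proof of Theorem \ref{growth}(1)]
By \eqref{psivar},
\[
S(\ell)=\ell-z+D,\qquad D=\sqrt{(\ell-z)^2+2c},
\]
so $S<\ell$ exactly when $D<z$. If $2c\ge z^2$ this never happens, and \eqref{kelly} holds with equality. Otherwise it happens on an open interval around $z$ contained in $(0,2z)$. There $\gamma_c=\ell S-\tot S^2=zS-c$, so
\[
\gamma_c''=2cz/D^3 .
\]
On that interval $D$ ranges over $[\sqrt{2c},z)$, and $\gamma_c''$ ranges over $(\kappa^2,\kappa^{-1}]$.

Consequently, $\gamma_c(\ell)-\tot\kappa^2\ell^2$ and $\tot\kappa^{-1}\ell^2-\gamma_c(\ell)$ are convex on $[0,\infty)$. Both have zero derivative at $0$, so both are nondecreasing. Applying \eqref{jensen} to them and averaging over $t$ gives \eqref{kelly}.

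For optimality, take $\ell$ with $D<z$, and let $\xi=\ell\pm\eta$ with equal probabilities. By \eqref{limits}, the ratio $(\Gamma(\G)-\Gamma(\F))/I$ tends to $\gamma_c''(\ell)$ as first $\Delta\to0$ and then $\eta\to0$.
\end{proof}

For any regular $\rho$ we write $\tilde\psi(s)=bs+\tot s^2$, and let $\tilde\gamma_c$ be the corresponding function \eqref{gamma}. It is the growth function of VaR with $z=b$. We have just seen that it is convex, and that it equals $\tot\ell^2$ for $\ell\ge2b$. Since $k\le b$, we have
\begin{equation}\label{compare}
\psi\le\tilde\psi\qquad\text{and}\qquad\tilde\gamma_c\le\gamma_c .
\end{equation}

\subsection{The TVaR constraint}
By \eqref{psitvar}, $\psi'(s)=H(z+s)$, where $H(y)=\Phi'(y)/\Phi(-y)$ satisfies $H'(y)=H(y)(H(y)-y)$. Sampford \cite{Sam} proved that $0<H'<1$ and $H''>0$. Therefore, for $s\ge0$,
\begin{equation}\label{mills}
\psi'(0)=b,\qquad \tfrac2\pi=H'(0)\le\theta=\psi''(0)\le\psi''(s)<1,\qquad\psi'''(s)>0 .
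\end{equation}
The second expression for $\theta$ in the theorem follows from $\EE[N\mid N>z]=b$ and $\EE[N^2\mid N>z]=1+zb$.

Differentiating $\psi(S)-\ell S=c$ twice, we find that on $\{S<\ell\}$
\begin{equation}\label{second}
\gamma_c''=S'(2-S')+(\ell-S)S'',\qquad S''=\frac{(S')^2}{S}\big(2-\psi''(S)S'\big).
\end{equation}
As $\psi''<1$, it follows that $\gamma_c''\ge0$ at each point of $\{S<\ell\}$ where $S'\le2$.

\begin{proof}[Proof of Theorem \ref{growth}(2)]
(a) Put $f(s)=\tot s^2+\psi(s)-s\psi'(s)$ and $g(s)=\psi(s)-s^2$. Since $S'=S^2/(S\psi'(S)-\psi(S)+c)$, we have
\begin{equation}\label{slope}
S'\le2\iff f(S)\le c .
\end{equation}
Now $f(0)=0$ and $f'(s)=s(1-\psi''(s))>0$ for $s>0$. By \eqref{mills}, $\psi'(s)-\frac32s$ starts at $b$ and has derivative less than $-\frac12$, so $s_*$ is well defined. Also $f(s_*)=g(s_*)=c_*$, which shows that $c_*>0$. On $[s_*,\infty)$ we have $g'(s)\le-s/2$, so $g$ decreases from $c_*$ to $-\infty$ there.

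Let $c\ge c_*$ and $S<\ell$. Then $g(S)=c+(\ell-S)S>c_*$, so $S<s_*$ and $f(S)<c_*\le c$. By \eqref{slope} and \eqref{second}, $\gamma_c$ is convex, and \eqref{jensen} applies.

Let $c<c_*$, and choose $\ell_c>s_*$ with $g(\ell_c)=c$. Then $S(\ell_c)=\ell_c$ and $f(\ell_c)>c_*>c$, so $S'(\ell_c)>2$. Thus $S<\ell$ immediately to the left of $\ell_c$, and $\gamma_c''<0$ there by \eqref{second}. Choosing both values of $\xi$ in that region and using \eqref{limits}, we get $\Gamma(\G)<\Gamma(\F)$ for small $\Delta$.

\smallskip
(b) By \eqref{mills}, $\tilde\psi(\theta s)=\theta(bs+\tot\theta s^2)\le\theta\psi(s)$. So if $s$ is feasible for $\psi$, then $\theta s$ is feasible for $\tilde\psi$. Also $\ell\theta s-\tot\theta^2s^2\ge\theta(\ell s-\tot s^2)$. Together with \eqref{compare}, this gives $\theta\gamma_c\le\tilde\gamma_c\le\gamma_c$. Hence
\[
\EE\gamma_c(|\ld^\G_t|)\ge\EE\tilde\gamma_c(|\ld^\G_t|)\ge\EE\tilde\gamma_c(|\ld^\F_t|)\ge\theta\,\EE\gamma_c(|\ld^\F_t|),
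\]
and $\Gamma(\G)\ge\theta\,\Gamma(\F)$.

For optimality, note that $\gamma_c\downarrow\gamma_0$ pointwise as $c\downarrow0$, because the compact feasible sets decrease to the one for $c=0$. We have $\gamma_0(b)=0$, since $\psi(s)>bs$ for $s>0$. We have $\gamma_0(2b)=2b^2$, since $\psi(2b)\le4b^2$. Immediately to the right of $b$, $\gamma_0=\ell S_0-\tot S_0^2$, where $S_0$ is the inverse of the smooth increasing function
\[
\psi(s)/s=b+\tot\theta s+\tfrac16\psi'''(0)s^2+O(s^3).
\]
Thus $S_0(b)=0$, $S_0'(b)=2/\theta>2$ and $S_0''(b)<0$. It follows that
\begin{equation}\label{zero}
\gamma_0'(b+)=2b/\theta,\qquad\gamma_0''(b+)=S_0'(b)\big(2-S_0'(b)\big)+bS_0''(b)<0 .
\end{equation}
Let $\xi=2b$ with probability $\eps$, and $\xi=b$ otherwise. Then
\[
\frac{\EE\gamma_0(\xi)}{\gamma_0(\EE\xi)}=\frac{2b^2\eps}{\gamma_0(b+\eps b)}\longrightarrow\theta\qquad(\eps\to0).
\]
Choose $\eps$, then $c$, then $\Delta$ small, and use \eqref{limits}.

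\smallskip
(c) If $\ell\le b$, then $\psi'(S)-\ell\ge\theta S$ by \eqref{mills}. Hence $S'\le1/\theta\le\pi/2<2$. So $\gamma_c$ is convex on $[0,b]$, and \eqref{jensen} applies. On the other hand, \eqref{zero} shows that $\gamma_0$ is strictly concave on $(b,b+\eta)$ for all small $\eta$. If $\xi$ takes two values in that interval, then $\EE\gamma_c(\xi)<\gamma_c(\EE\xi)$ for all small $c$, and \eqref{limits} finishes the proof.
\end{proof}

\subsection{General risk measures}

\begin{proposition}\label{logcase}
Information is harmless for $(\log,\rho)$ if and only if $k\equiv b$ on $[0,2b]$. In that case $\gamma_c=\tilde\gamma_c$ for every $c>0$.
\end{proposition}

\begin{proof}
Suppose that $k\equiv b$ on $[0,2b]$. By \eqref{compare}, we only need to show $\gamma_c\le\tilde\gamma_c$. This is clear for $\ell\ge2b$, so let $\ell<2b$. A point $s\le2b$ is feasible for $\psi$ exactly when it is feasible for $\tilde\psi$. For $s>2b$ we have
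\[
\ell s-\tot s^2\le2b\ell-2b^2\le\tilde\gamma_c(\ell),
\]
because the middle term is the tangent to the convex function $\tilde\gamma_c$ at $2b$. Thus $\gamma_c=\tilde\gamma_c$, and information is harmless by Lemma \ref{values} and \eqref{jensen}.

Otherwise $k(2b)<b$. The unique root $\bar s$ of $k(s)=s/2$ then lies in $(0,2b)$. For $\ell\ge\bar s$ we have $\psi(\ell)\le\ell^2$, so
\begin{equation}\label{free}
\gamma_c(\ell)=\tot\ell^2\qquad(\ell\ge\bar s).
\end{equation}
The continuous function $k(s)+s/2$ is strictly larger than $\bar s/2$ on $[0,\bar s]$. At $s=0$ this holds because $b>\bar s/2$, and elsewhere because $k(s)\ge k(\bar s)=\bar s/2$. Hence there are $\ell_1\in(\bar s/2,\bar s)$ and $\eps>0$ such that
\[
k(s)+s/2\ge\ell_1+\eps\qquad\text{for }0\le s\le2\ell_1 .
\]
Every $s\le2\ell_1$ that is feasible at $\ell_1$ therefore satisfies $\eps s\le c$, and so $\gamma_c(\ell_1)\le\ell_1c/\eps$.

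Let $\xi$ take the values $\ell_1$ and $2\ell_1$, with mean $\bar\ell\in(\bar s,2\ell_1)$. By \eqref{free},
\[
\EE\gamma_c(\xi)-\gamma_c(\bar\ell)\le\frac{\ell_1c}{\eps}+2\ell_1(\bar\ell-\ell_1)-\tot\bar\ell^{\,2}
=\frac{\ell_1c}{\eps}-\tot(2\ell_1-\bar\ell)^2 .
\]
This is negative for small $c$. By \eqref{free}, $\gamma_c$ is continuous at $\bar\ell$. Lemmas \ref{values} and \ref{test} now give $V(\G)<V(\F)$ for small $\Delta$.
\end{proof}

\begin{example}\label{wang}
Wang's transform \cite{Wan} is the coherent distortion with $\phi(F(N))=\EE F(N-b)$ for increasing $F$. It has $\psi(s)=bs$. Hence $\gamma_c(\ell)=\tot\ell^2$ for $\ell\ge b$, and $\gamma_c(\ell)\le\ell c/(b-\ell)$ for $\ell<b$. Let $\xi=2b$ with probability $\eps$ and $\xi=(1-\eps)b$ otherwise, and take $c=\eps^2$. Then $\EE\xi=(1+\eps^2)b$, so
\[
\gamma_c(\EE\xi)>\tot b^2,\qquad\EE\gamma_c(\xi)\le(2b^2+1)\eps .
\]
In the test markets, the informed logarithmic investor thus keeps an arbitrarily small fraction of her colleague's expected excess log-return.
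\end{example}

\subsection{Non-logarithmic utilities}
In this subsection there is one stock, $\sigma=1$, and the limit is relative. Put $u(y)=U(e^y)$. Condition \eqref{rra} becomes
\begin{equation}\label{cone}
u'>0,\qquad\beta_1u'\le u'-u''\le\beta_2u' .
\end{equation}
It implies that $u$, $u'$ and $u''$ grow at most exponentially. It is preserved by translations and by Gaussian convolutions.

Let $J\subset(0,\infty)$ be a bounded open interval. We call a bounded Borel function $S:J\to(0,\infty)$ a \emph{common optimizer} if, for all $\ell\in J$ and $\beta\in[\beta_1,\beta_2]$, the point $S(\ell)$ maximizes $\ell p-\tot\beta p^2$ over $\{p\in\R:\psi(|p|)-\ell p\le c\}$. We extend it by $S(0)=0$, which has the same property at $\ell=0$, and put
\[
\TT^\ell_tv(y)=\EE\,v\big(y+t\,q(\ell,S(\ell))+S(\ell)\sqrt t\,N\big).
\]

\begin{lemma}\label{perturb}
Fix $r$ and $a$. Let $S$ be a common optimizer with a nonzero derivative at $\ell_0\in J$. Put $s_0=S(\ell_0)$ and $w=(\ell_0-s_0)u'+s_0u''$. Suppose that $V(\G)\ge V(\F)$ for all $x,T$ and all markets in which $\ld^\G$ takes values in $J\cup\{0\}$. Then $\TT^\ell_tw=w$ for all $\ell\in J$ and $t>0$.
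\end{lemma}

\begin{proof}
Fix $\ell\in J$, $t_1,t_2>0$ and $y\in\R$, and put $T=t_1+t_2$. We work with $Y_t=\log X_t+r(T-t)$, and choose $x$ so that $Y_0=y$. Let $\iota=\pm1$ be a fair coin, independent of $W$. For small $\eta$ of either sign, set
\[
\ld^\G_t=\ell_0+\iota\eta\quad(t\le t_1),\qquad\ld^\G_t=\ell\,\mathbf 1_{\{\iota=1\}}\quad(t>t_1).
\]
Both filtrations are generated by the price and the coin. The coin is revealed at time $0$ in $\G$, and at time $t_1$ in $\F$.

\emph{The informed investor.} Given $\iota$, she faces a deterministic Sharpe ratio. Let $v(t,\cdot)$ be her expected utility, as a function of $Y_t$, if she uses $p=S(\ld^\G)$ after time $t$. It is a translated Gaussian convolution of $u$, possibly degenerate, so it satisfies \eqref{cone}. Under any bounded admissible $p$, the drift of $v(t,Y_t)$ is
\[
v_t+v_y\big(\ld^\G p-\tot\beta p^2\big),\qquad\beta=1-v_{yy}/v_y\in[\beta_1,\beta_2].
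\]
This vanishes at $p=S(\ld^\G)$ and is nonpositive for every other allowed $p$. The stochastic integral is a martingale, because $p$ is bounded and $v_y$ grows at most exponentially. Hence $S(\ld^\G)$ is optimal, and
\begin{equation}\label{VG}
V(\G)=\tot\sum_\pm K_\pm\big(\ell_0\pm\eta,\,S(\ell_0\pm\eta)\big),
\end{equation}
where
\[
K_\pm(l,s)=\EE\,v_\pm\big(y+t_1q(l,s)+s\sqrt{t_1}\,N\big),\qquad v_+=\TT^\ell_{t_2}u,\quad v_-=u .
\]

\emph{The uninformed investor.} She may use $p=S(\ld^\F)$. After $t_1$ we have $\ld^\F=\ld^\G$. Before $t_1$, Bayes' formula gives
\[
\ld^\F_t=\ell_0+\eta\tanh\big(\eta(R_t-\ell_0t)\big).
\]
Since $S$ is bounded and differentiable at $\ell_0$, we get $|S(\ld^\F_t)-s_0|\le C\eta^2|R_t-\ell_0t|$ for $t<t_1$. So her $Y_{t_1}$ differs by $O(\eta^2)$ in $L^2$ from the one produced by the constant policy $s_0$. Both variables have exponential moments of all orders, bounded uniformly in $\eta$. By the mean value theorem and the Cauchy--Schwarz inequality,
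\begin{equation}\label{VF}
V(\F)\ge\tot\sum_\pm K_\pm(\ell_0\pm\eta,\,s_0)-O(\eta^2).
\end{equation}

\emph{Comparison.} The functions $K_\pm$ are $C^1$. Subtracting \eqref{VF} from \eqref{VG}, we obtain
\[
0\le V(\G)-V(\F)\le\tot\,\eta\,S'(\ell_0)\,(\partial_sK_+-\partial_sK_-)(\ell_0,s_0)+o(\eta).
\]
As $\eta$ may have either sign, $\partial_sK_+=\partial_sK_-$ at $(\ell_0,s_0)$. Gaussian integration by parts gives
\[
\partial_sK_\pm(l,s)=t_1\,\EE\Big[\big((l-s)v_\pm'+sv_\pm''\big)\big(y+t_1q(l,s)+s\sqrt{t_1}\,N\big)\Big].
\]
The equality therefore says that $\TT^{\ell_0}_{t_1}(\TT^\ell_{t_2}w-w)(y)=0$. Let $t_1\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{power}]
Here $\beta_1=\beta_2=\beta$. The function $S$ of Subsection 4.2 satisfies $S'>0$, and $s_0=S(\ell_0)<\ell_0/\beta$ by hypothesis. After shrinking $J$, it is a common optimizer. We have $w(y)=(\ell_0-\beta s_0)e^{(1-\beta)y}>0$ and
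\[
\TT^{\ell_0}_tw=\exp\big(t(1-\beta)(\ell_0s_0-\tot\beta s_0^2)\big)\,w\ne w .
\]
Lemma \ref{perturb} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that information is harmless for $(U,\rho)$. We first construct a common optimizer. Choose $A\ge1$ with $[\beta_1,\beta_2]\subseteq[1/A,A]$. Then choose $\ell_1>0$ with $k(2A\ell_1)-\ell_1\ge\frac34b$, and put $J=(\ell_1/2,\ell_1)$. Finally, take $r$ and $a$ so small that $4c/(3b)\le\ell_1/(2A)$.

For $\ell\in J$, let $S(\ell)$ be the largest point of $[0,2A\ell_1]$ that is feasible at $\ell$. On that interval $\psi(s)-\ell s\ge\frac34bs$, so $S(\ell)\le4c/(3b)<\ell/A$. For $\beta\in[1/A,A]$, the function $\ell p-\tot\beta p^2$ is negative outside $[0,2A\ell_1]$ and increasing on $[0,\ell/A]$. Hence $S$ is a common optimizer, and it is nondecreasing by its definition.

Since $S(\ell)<2A\ell_1$, the constraint holds with equality at $S=S(\ell)$:
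\begin{equation}\label{inverse}
\ell=k(S)+S/2-c/S .
\end{equation}
As $k\le b$ and $S/2\le\ell$, this gives $S\ge c/b$. Thus
\begin{equation}\label{ratio}
\frac{3b\ell}{4c}\le\frac{\ell}{S(\ell)}\le\frac{b\ell}{c}.
\end{equation}
For $\ell<\ell'$ in $J$, \eqref{inverse} and the monotonicity of $k$ yield
\[
\ell'-\ell\le\big(\tot+b^2/c\big)\big(S(\ell')-S(\ell)\big).
\]
So the monotone function $S$ has a finite positive derivative at almost every point of $J$. Choose two such points with $\ell_2<\frac34\ell_3$. By \eqref{ratio}, the ratios $\omega_i=\ell_i/S(\ell_i)$, $i=2,3$, are different.

Apply Lemma \ref{perturb} with $\ell_0$ equal to either point. The function $w$ equals its Gaussian convolution $\TT^{\ell_i}_tw$, so it is smooth. Differentiating this identity in $t$ gives
\[
(2\omega_i-1)w'+w''=0,\qquad i=2,3 .
\]
Hence $w$ is constant. Using both choices of $\ell_0$, we conclude that $(\omega_i-1)u'+u''$ is constant for $i=2,3$. By subtraction $u'$ is constant, so $U$ is logarithmic.

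Proposition \ref{logcase} and Lemma \ref{values} now give the equivalence and the equality of the values. The assertions about distortions and coherent risk measures follow from Lemma \ref{lemk}.
\end{proof}

\appendix
\section{Some technical results}

\begin{proof}[Proof of Lemma \ref{lemk}]
The functional $\phi$ also has properties (1)--(3) of Definition \ref{regular}, and $\phi(N)=-b$. Let $F$ be increasing, convex and differentiable, and put $y_0=\phi(Y)$. Applying $\phi$ to $F(Y)\ge F(y_0)+F'(y_0)(Y-y_0)$ gives Jensen's inequality $\phi(F(Y))\ge F(\phi(Y))$.

With $Y=N$ and $F(y)=e^{sy}$ we get $\phi(e^{sN})\ge e^{-bs}>0$, so $k(s)$ is well defined for $s>0$. With $Y=e^{sN}$ and $F(y)=y^{t/s}$, $t>s$, we get $k(t)\le k(s)$. Property (3) gives continuity on $(0,\infty)$. It also gives
\[
\frac{\phi(e^{sN})-1}{s}=\phi\Big(\frac{e^{sN}-1}{s}\Big)\to-b\qquad(s\downarrow0),
\]
so $k(0+)=b$.

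For a distortion, $e^{-k(s)}=\big(\int e^{-s\Phi^{-1}}d\nu\big)^{1/s}$. By the strict form of Jensen's inequality for integrals, this is strictly increasing in $s$ unless $\nu$ is a point mass.

Let $\rho$ be coherent, so that $\phi$ is superadditive. Keep $Y=e^{sN}$ and $F(y)=y^{t/s}$. The variable $G=F(Y)-F(y_0)-F'(y_0)(Y-y_0)$ is a.s.\ positive, and
\[
\phi(F(Y))\ge F(y_0)+\phi(G).
\]
It suffices to show that $\phi(G)>0$. Suppose that $\phi(G)=0$, and let $E$ be an event with $\PP(E)<1$. For small $\eps>0$, the event $\{G>\eps\}$ has a subset of probability $\PP(E)$. Hence $0\le\eps\phi(\mathbf 1_E)\le\phi(G)=0$. It follows that, for all $\eps,M>0$,
\[
\phi(Y\wedge M)\le\phi\big(\eps+M\mathbf 1_{\{Y>\eps\}}\big)=\eps .
\]
Property (3) now gives $\phi(Y)\le0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{values}]
Write $\ld=\ld^\HH$. Turning $p$ in the direction of $\ld$, with $|p|$ fixed, does not decrease $q(\ld,p)$ and preserves the constraint. So the maximum of $q(\ld,p)$ subject to $\psi(|p|)-\ld\cdot p\le c$ is $\gamma_c(|\ld|)$. By the measurable maximum theorem, it is attained at a Borel function $p^*$ of $\ld$, and $|p^*|\le2|\ld|$. The policy $p^*$ is admissible because $r+h\ge c$. Taking expectations in \eqref{wealth} proves (1).

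For (2), let $p$ be admissible and put $M=\int p\cdot dB^\HH$. For each $\eps>0$, the processes $\exp(\pm2\eps M-2\eps^2\langle M\rangle)$ are positive supermartingales. Therefore
\begin{equation}\label{mart}
\sup_t\big(|M_t|-\eps\langle M\rangle_t\big)<\infty\quad\text{a.s.}
\end{equation}
For $p^*$, ergodicity gives $\langle M\rangle_t=O(t)$. Hence $M_t=o(t)$, and the growth rate of $p^*$ is $r+Z^\HH(\gamma_c)$.

For a general $p$, we have $\liminf t^{-1}\log X_t\le0$ outside the event $\{X_t\to\infty\}$. On that event, fix $\eps\in(0,\frac14)$. Eventually $r+h(X_t)\le(1+\eps)c$. Dividing a feasible $s$ by $1+\eps$ and using the convexity of $\psi$ shows that $\gamma_{(1+\eps)c}\le(1+\eps)\gamma_c$. Since $|p|^2\le4|\ld|^2-4q$, we eventually have
\[
q+\eps|p|^2\le(1-4\eps)q+4\eps|\ld|^2\le\gamma_c(|\ld|)+4\eps|\ld|^2 .
\]
By \eqref{wealth} and \eqref{mart}, $\limsup t^{-1}\log X_t\le r+Z^\HH(\gamma_c)+4\eps Z^\HH(\ell^2)$ on that event. Let $\eps\to0$. Finally, the variables $|\ld^\HH_t|^2$ and their time averages are uniformly integrable, which gives the formula for $\Gamma(\HH)$.
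\end{proof}

\end{document}
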